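\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\begin{center}
{\Large\bf Inertial Navigation Observers Using\\ One Comparison per Sample\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We construct a globally exponentially convergent observer for the
strapdown problem whose only aiding information is one bit per sample,
the comparison of one sensor with one threshold, both chosen by the
observer. It applies to smooth sensors which are affine up to a bounded
term and make the motion uniformly observable, with known bounds on
specific force, sampling intervals, constant inertial biases and
disturbances. No bound on the initial error is needed. Every convergence
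rate below an explicit limit is attained, and the limit is sharp under
these assumptions. For attitude and position sensors, without biases or
disturbances, the error after $i$ comparisons is $O(2^{-\alpha i})$ for
any prescribed $\alpha<1/9$, and no one-bit sensor allows $\alpha>1/9$.
\end{abstract}

\section{Introduction}

This paper studies how little aiding information an inertial navigation
system needs for global exponential convergence. Zhao and Slotine
\cite{zs} obtained such convergence from discrete measurements of
attitude and of either position or four distances to moving reference
points, that is, from six or seven real numbers per sample. We reduce
this to one comparison per sample, allow other sensors and unknown
biases, and determine the best rate that can be guaranteed.

The attitude $A$, velocity $v$ and position $r$ obey
\begin{equation}\label{eq:sys}
\left\{\begin{array}{l}
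\dot A=A\,[\omega-b_\omega+d_\omega]_\times\\
\dot v=A\,(\gamma-b_\gamma+d_\gamma)+g\\
\dot r=v
\end{array}\right.
\end{equation}
where $[u]_\times$ is the matrix of the cross product with $u$, and $g$
is a known constant. The turn rate $\omega$ and the specific force
$\gamma$ are measured continuously. The unknown constant bias
$b=(b_\omega,b_\gamma)$ lies in a known set $B$, either $\{0\}$ or a
closed ball of positive radius in $\mathbb R^6$. The state
\[
x=(A,v,r,b)\in X=SO(3)\times\mathbb R^3\times\mathbb R^3\times B
\]
thus has dimension $n=9$ or $n=15$. We use the Euclidean norm of
$\mathbb R^{21}\supset X$ and write $x_i=x(t_i)$.

At each instant $t_i$, $i\ge0$, there are $J$ scalar sensors with readings
\[
y_{ij}=h_{ij}(x_i)+d_{ij},\qquad j=1,\dots,J .
\]
The observer selects one index $j$ and one threshold $\tau$, and
\emph{learns only whether $y_{ij}\ge\tau$}. It knows nothing about future
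inputs or future sensor functions. Throughout, $\omega$ is locally
integrable and
\begin{equation}\label{eq:standing}
|\gamma|\le\Gamma,\qquad 0<\Delta_-\le t_{i+1}-t_i\le\Delta_+,\qquad
|d_\omega|,\ |d_\gamma|,\ |d_{ij}|\le\nu ,
\end{equation}
with known constants, $\nu=0$ being allowed.

Navigation observers have advanced considerably since \cite{zs}. The
invariant extended Kalman filter converges locally \cite{bb}. Hybrid
observers converge globally and exponentially from continuous landmark
measurements \cite{wt1}, and on a large domain from intermittent ones
\cite{wt2}. Position measurements give almost global convergence under
persistent excitation \cite{ghm}. Both biases can be estimated globally
from continuous attitude and position \cite{sc}. Embeddings into linear
systems give global results for a wide class of sensors, which become
semi-global with biases \cite{ls}. All of these designs use real-valued
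measurements.

Estimation from finitely many bits has its own literature. The
sign-of-innovation filter \cite{soi} rests on a Gaussian approximation.
Zooming quantizers \cite{bl} have been applied to outputs of linear
time-invariant plants, with three levels for each output component
\cite{sl}. Closest to our measurement model is the adaptive choice of
thresholds in set-membership estimation of linear systems \cite{cgv}.
For nonlinear systems, estimation entropy \cite{lm,kawan} describes the
bit rate needed for a given exponential rate, when the initial state lies
in a known compact set and an encoder has access to the state. A
comparator sees only one current scalar, and the direction in which it
informs us changes with the motion. We show that for attitude and
position sensors without biases, it nevertheless has the same limiting
rate as an unrestricted encoder. We know of no earlier global convergence
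result for (\ref{eq:sys}) with one-bit aiding.

Section \ref{sec:basic} constructs the observer. If any $q$ out of $N$
consecutive full samples determine the state uniformly, and the sensors
satisfy a regularity condition, it attains every rate below
$(N-q+1)/(nN)$. Section \ref{sec:ext} shows that this limit is sharp,
that robust observers with full measurements already require uniform
observability, and that some wrong answers can be tolerated. Section
\ref{sec:ex} checks the assumptions for the sensors of \cite{zs}, for
distances alone, for position alone, and with unknown biases. Section
\ref{sec:concl} concludes, and the Appendix proves the estimates on the
flow.

\section{Basic Algorithm}\label{sec:basic}

Call a solution of (\ref{eq:sys}) \emph{free} if $d_\omega=d_\gamma=0$,
and let $\Phi_{ki}$ be the free flow from $t_i$ to $t_k$. We make two
assumptions on the sensors.

\medskip\noindent{\bf (H1)} On the convex hull of $X$, each $h_{ij}$ is
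the sum of an affine function with gradient bounded by $L$, and a $C^2$
function which is bounded by $L$ together with its first two derivatives.
Both terms are known at time $t_i$.

\medskip\noindent{\bf (H2)} There are integers $1\le q\le N$ and a
constant $\kappa$ such that, for every $i$, every set $S$ of $q$ indices
in $\{i,\dots,i+N-1\}$, and every $x'\in X$,
\[
|x'-x_i|\le\kappa\max_{k\in S,\;j}
\big|h_{kj}(\Phi_{ki}x')-h_{kj}(\Phi_{ki}x_i)\big| .
\]

Note that (H2) is required only along the actual motion. With $q=N$ it is
uniform observability from the full real-valued measurements. Set
\[
\alpha_*=\frac{N-q+1}{nN}.
\]
Besides the estimate $\hat x\in X$, the observer keeps a scale $\mu>0$,
which is its current guess of the size of the error.

\begin{theorem}\label{th:main}
Assume (\ref{eq:standing}), (H1) and (H2), with known constants. For
every $\alpha\in(0,\alpha_*)$ and $p>0$ there is a causal
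finite-dimensional observer, making one comparison per sample, with the
following property. For every initial estimate and every initial scale
$\mu_0>0$, with $e_0=|\hat x(t_0)-x(t_0)|$,
\begin{equation}\label{eq:main}
|\hat x(t)-x(t)|\le
C\,(\mu_0+e_0)\Big(1+\frac{e_0}{\mu_0}\Big)^{p}\,2^{-\alpha i}+C\nu ,
\qquad t_i\le t<t_{i+1}.
\end{equation}
The constant $C$ and the dimension of the observer depend only on
$\alpha$, $p$, $B$, $\Gamma$, $\Delta_+$, $J$, $L$, $N$, $q$ and $\kappa$.
\end{theorem}

The rest of this section is the proof. We build three procedures. A test
decides whether $\mu$ is large enough, a coarse search reduces the error
at any scale, and a fine search reduces it at nearly the limiting rate
when the scale is very small or very large.

Each procedure occupies a \emph{stage} of $T$ samples $i,\dots,i+T-1$,
which ends at time $t_{i+T}$. We take $T$ to be a multiple of $N$ and
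divide the stage into \emph{blocks} of $N$ consecutive samples. While
describing a stage, we write $x$, $\hat x$ and $e=|\hat x-x|$ for the
state, estimate and error at its start, and
$f_{kj}=h_{kj}\circ\Phi_{ki}$. Coordinates about the estimate are given by
\[
\hat x\oplus z=(\hat A\exp[z_A]_\times,\ \hat v+z_v,\ \hat r+z_r,\
\hat b+z_b)
\]
on the convex set $Z=\{z\in\mathbb R^n:|z_A|\le\pi,\ \hat b+z_b\in B\}$,
where $z_b$ is omitted if $n=9$. These coordinates cover $X$. Since
$|\exp[z_A]_\times-I|=2\sqrt2\sin(|z_A|/2)$,
\begin{equation}\label{eq:chart}
|z|/2\le|\hat x\oplus z-\hat x|\le2|z| .
\end{equation}
Choose $z^*\in Z$ with $x=\hat x\oplus z^*$, and put
$F_{kj}(z)=f_{kj}(\hat x\oplus z)-f_{kj}(\hat x)$.

As stressed in \cite{zs}, the strapdown equations form a hierarchy of
subsystems which neither contract nor expand. Errors therefore grow only
polynomially. The Appendix proves this in the following form.

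\begin{lemma}\label{lem:G}
There is a polynomial $G=G(T)\ge1$ such that, in every stage:
\begin{itemize}
\item[(a)] The free flow from the start to any time of the stage, its
inverse, and the $f_{kj}$ are $G$-Lipschitz on $X$. The actual motion
stays within $G\nu$ of the free motion from $x$, and
$|y_{kj}-f_{kj}(x)|\le G\nu$.
\item[(b)] If $S$ consists of $q$ samples of one block, then for all
$x'\in X$,
\[
|x'-x|\le G\Big(\nu+\max_{k\in S,\;j}|f_{kj}(x')-f_{kj}(x)|\Big).
\]
\item[(c)] The gradient and Hessian of $F_{kj}$ are bounded by $G$ on $Z$.
There is a vector $\ell_{kj}$, known at $t_k$, with $|\ell_{kj}|\le G$ and
$|F_{kj}(z)-\ell_{kj}\cdot z|\le G$ on $Z$.
\end{itemize}
\end{lemma}

The first two procedures use a greedy count. Suppose that a list starts
with $P$ items, and that in each block it loses at least $1/(2NJ)$ times
as many items as it retains. Then the number left after the stage is at
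most
\begin{equation}\label{eq:count}
P\,2^{-\lambda T},\qquad\text{where}\quad
\lambda=\frac1N\log_2\Big(1+\frac1{2NJ}\Big).
\end{equation}

\medskip\noindent{\bf First}, we test the scale $\mu$. The possible errors
form an unbounded set, but after normalization they affect the sensors in
only polynomially many distinguishable ways. For $z\in Z\setminus\{0\}$
let
\[
\sigma_{kj}(z)=F_{kj}(z)/|z|,\qquad \eta=1/(48G^2).
\]
Partition $Z\setminus\{0\}$ into cells such that the directions $u=z/|z|$
within a cell differ by at most $\eta$, and each cell either has diameter
at most $\eta$ or lies in $\{|z|>1/\eta\}$. A number of cells polynomial
in $T$ suffices. On a cell of the first kind we use
$\sigma_{kj}(z)=\int_0^1\nabla F_{kj}(sz)\cdot u\,ds$, and on one of the
second kind $|\sigma_{kj}(z)-\ell_{kj}\cdot u|\le G\eta$. By Lemma
\ref{lem:G}(c), in both cases
\begin{equation}\label{eq:osc}
\sigma_{kj}\ \text{varies by at most}\ 3G\eta=\frac1{16G}\
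\text{on each cell.}
\end{equation}
The partition does not depend on the inputs during the stage.

Pick a representative $z$ in each cell, and list the cells. Say that the
signed sensor $(j,\pm)$ \emph{exposes} a cell at time $t_k$ if
$\pm\sigma_{kj}(z)\ge3/(16G)$ at its representative. The test runs as
follows.
\begin{itemize}
\item At $t_k$, select a signed sensor which exposes the most listed
cells, and delete those cells. Use the threshold
$f_{kj}(\hat x)\pm3G\mu$. Record an \emph{alarm} if the sign is $+$ and
the reading is at least the threshold, or if the sign is $-$ and the
reading is below it.
\item At the end of each block, also delete the cells which no signed
sensor, selected or not, exposed during that block.
\end{itemize}

\begin{lemma}\label{lem:test}
Let $T$ be large enough and $\mu\ge\nu$. There is no alarm if $e\le\mu$,
and there is an alarm if $e>64G^2\mu$.
\end{lemma}
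\begin{proof}
If $e\le\mu$, then $|y_{kj}-f_{kj}(\hat x)|\le2G\mu$, so there is no alarm.

Each cell retained after a block was exposed by one of the $2NJ$
combinations of time, sensor and sign in that block. One combination
therefore exposes at least a fraction $1/(2NJ)$ of the retained cells,
and the selection made at that time deleted at least as many. By
(\ref{eq:count}), the list is empty at the end if $T$ is large.

Now let $e>64G^2\mu$. By Lemma \ref{lem:G}(b) with $x'=\hat x$, each block
contains $(k,j)$ with
\[
|F_{kj}(z^*)|\ge\frac eG-\nu\ge\frac e{2G}\ge\frac{|z^*|}{4G}.
\]
By (\ref{eq:osc}), the cell of $z^*$ is exposed in every block. Hence it
is deleted by a selected signed sensor. For that sensor, (\ref{eq:osc})
and (\ref{eq:chart}) give
\[
\pm F_{kj}(z^*)\ge\frac{|z^*|}{8G}\ge\frac e{16G}>4G\mu .
\]
So $\pm(y_{kj}-f_{kj}(\hat x))>3G\mu$, and an alarm is recorded.
\end{proof}

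\noindent{\bf Second}, we make a coarse search in a ball of radius $\rho$
about $\hat x$. The states compatible with the answers need not form a
convex set. We therefore measure progress by counting pairs of distant
candidates, an idea used by Dasgupta \cite{das} in active learning.

Let $\varepsilon=2^{-\lambda T/43}\rho$ and $w=2G\varepsilon$. As
candidates take a maximal $\varepsilon$-separated subset of
$\{x'\in X:|x'-\hat x|\le\rho\}$. There are at most
$(3\rho/\varepsilon)^{21}$ of them. Call a pair of candidates \emph{far}
if their distance exceeds $7G^2\varepsilon$. Say that sensor $j$
\emph{separates} the pair at $t_k$ if its two values of $f_{kj}$ differ by
more than $2w$.
\begin{itemize}
\item At $t_k$, select a sensor which separates the most far pairs of
remaining candidates. For each of these pairs take the midpoint of its
two values, and let $\tau$ be a median of the midpoints, or $0$ if there
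are none. If $y_{kj}\ge\tau$, delete the candidates with $f_{kj}<\tau-w$.
Otherwise delete those with $f_{kj}>\tau+w$.
\item At the end of each block, delete both members of every remaining
far pair which no sensor, selected or not, separated during that block.
\end{itemize}
The search returns a remaining candidate, or $\hat x$ if there is none.

\begin{lemma}\label{lem:coarse}
Let $T$ be large enough, $e\le\rho$ and $\nu\le\varepsilon$. The coarse
search returns a point within $8G^2\varepsilon$ of $x$.
\end{lemma}
\begin{proof}
Some candidate $x^\circ$ lies within $\varepsilon$ of $x$. Since
$|y_{kj}-f_{kj}(x^\circ)|\le w$, the first rule never deletes it. If $x'$
is not separated from $x^\circ$ during a block, then
$|f_{kj}(x')-f_{kj}(x)|\le5G\varepsilon$ throughout that block. Lemma
\ref{lem:G}(b) gives $|x'-x|\le6G^2\varepsilon$, so the pair
$\{x',x^\circ\}$ is not far. Thus the second rule never deletes $x^\circ$
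either.

If $y_{kj}\ge\tau$, each separated pair with midpoint at most $\tau$ loses
its lower member. Otherwise each one with midpoint at least $\tau$ loses
its upper member. Either answer removes at least half of the far pairs
separated by the selected sensor. Each far pair retained after a block
was separated by one of the $NJ$ combinations of time and sensor. As in
Lemma \ref{lem:test}, (\ref{eq:count}) applies to the list of far pairs,
and at most $3^{42}\,2^{42\lambda T/43}\,2^{-\lambda T}$ of them remain.
For large $T$ this is less than one, so every remaining candidate is
within $7G^2\varepsilon$ of $x^\circ$.
\end{proof}

\noindent{\bf Third}, we make a fine search. It uses shallow cuts and the
volume argument of cutting-plane methods \cite{gls}, with thresholds at a
volume median as in contextual search \cite{lls}. Fix
$\beta\in(\alpha,\alpha_*)$, and now let
\[
s=2^{-\beta T},\qquad\varepsilon=s\rho,\qquad w=7G\varepsilon,\qquad
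K_0=\{z\in Z:|z|\le2\rho\}.
\]
The fine search is used only when $\rho\le s$ or $\rho\ge1/s$. Put
$a_{kj}=\nabla F_{kj}(0)$ in the first case and $a_{kj}=\ell_{kj}$ in the
second. Since $\rho^2\le\varepsilon$ in the first case and
$1\le\varepsilon$ in the second, Lemma \ref{lem:G}(c) gives
\begin{equation}\label{eq:lin}
|F_{kj}(z)-a_{kj}\cdot z|\le2G\varepsilon\qquad\text{on }K_0 .
\end{equation}

Start with the convex body $K=K_0$. At $t_k$, select a sensor for which
the interval $\{a_{kj}\cdot z:z\in K\}$ is longest, and call its length
$D_k$. Let the hyperplane $a_{kj}\cdot z=\tau$ bisect the volume of $K$,
taking $\tau=0$ if $D_k=0$. Compare $y_{kj}$ with $f_{kj}(\hat x)+\tau$,
and replace $K$ by
\[
\left\{\begin{array}{ll}
K\cap\{a_{kj}\cdot z\ge\tau-w\}&\quad\text{if }y_{kj}\ge f_{kj}(\hat x)+\tau,\\[2pt]
K\cap\{a_{kj}\cdot z\le\tau+w\}&\quad\text{otherwise.}
\end{array}\right.
\]
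The body keeps at least half its volume at each cut. At the end take any
$z\in K$. Return the point nearest to $\hat x\oplus z$ in a maximal
$\varepsilon$-separated subset of $\{x'\in X:|x'-\hat x|\le\rho\}$, fixed
at the start of the stage. This rounding avoids having to store the inputs.

\begin{lemma}\label{lem:fine}
Let $T$ be large enough, $e\le\rho$, $\nu\le\varepsilon$, and either
$\rho\le s$ or $\rho\ge1/s$. The fine search returns a point within
$17nTG^2\varepsilon$ of $x$.
\end{lemma}
\begin{proof}
By (\ref{eq:chart}), $z^*\in K_0$. The set $K^*=z^*+s(K_0-z^*)$ lies in
$K_0$, and within $4\varepsilon$ of $z^*$. For $z\in K^*$, Lemma
\ref{lem:G} and (\ref{eq:lin}) give
\[
|y_{kj}-f_{kj}(\hat x)-a_{kj}\cdot z|
\le G\varepsilon+2G\varepsilon+4G\varepsilon=w .
\]
So $K$ always contains $K^*$, and
$\operatorname{vol}K\ge s^n\operatorname{vol}K_0$.

A convex body contains the two cones over any of its hyperplane sections
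whose apexes are its extreme points on either side. Hence, for $z$
uniform in $K$, the density of $a_{kj}\cdot z$ is at most $n/D_k$ when
$D_k>0$. The cut therefore multiplies the volume by at most
$1/2+nw/D_k$. Call sample $k$ \emph{wide} if $D_k>nTw$. If there are $m$
wide samples, then
\[
2^{-n\beta T}\le\Big(\frac12+\frac1T\Big)^m
\le2^{-m}\Big(1+\frac2T\Big)^T\le2^{3-m}.
\]
For large $T$ it follows that $m\le n\beta T+3<(N-q+1)T/N$. Some block
thus has at most $N-q$ wide samples, and so contains a set $S$ of $q$
samples which are not wide.

The final body contains both $z^*$ and the chosen point $z$. Since the
longest interval was selected at each time, for $k\in S$ and \emph{all}
$j$ we have
\[
|F_{kj}(z)-F_{kj}(z^*)|\le nTw+4G\varepsilon .
\]
Lemma \ref{lem:G}(b) and $nT\ge9$ give
$|\hat x\oplus z-x|\le8nTG^2\varepsilon$. Rounding at most doubles this
error and adds $\varepsilon$.
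\end{proof}

\noindent{\bf Finally}, we join the three procedures by a zooming logic of
the type introduced in \cite{bl}. Fix a length $T_0$ for which Lemma
\ref{lem:test} holds. Put $G_0=G(T_0)$ and $M=G_0(64G_0^2+1)$, and choose
$\Lambda>1$ with
\begin{equation}\label{eq:Lambda}
(2G_0)^{1+p}\Lambda^{-p}\le2^{-\alpha T_0}.
\end{equation}
Let $T_1$ and $T_2$ be the lengths of the coarse and fine searches, and put
\[
s_1=2^{-\lambda T_1/43},\quad\theta_1=\tfrac12,\qquad
s_2=2^{-\beta T_2},\quad\theta_2=2^{-\alpha(T_0+T_2)} .
\]
Since $G$ is a polynomial and $\beta>\alpha$, we can take $T_1$ and $T_2$
so large that Lemmas \ref{lem:coarse} and \ref{lem:fine} hold and
\begin{equation}\label{eq:T}
18\,nT_l\,G(T_l)^3\,s_lM\le\theta_l,\qquad l=1,2 .
\end{equation}
Let $\mu_{\min}=\nu/\min(s_1,s_2)$, and start with
$\mu=\max(\mu_0,\mu_{\min})$. The estimate follows the free flow except
for the resets below. The observer repeats this \emph{cycle}:
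\begin{enumerate}
\item Run the test. If there is an alarm, replace $\mu$ by $\Lambda\mu$
and end the cycle.
\item Otherwise put $\rho=M\mu$. Run the coarse search ($l=1$) if
$s_2<\rho<1/s_2$, and the fine search ($l=2$) if not.
\item Reset $\hat x$ to the returned point, carried by the free flow to
the end of the search. Replace $\mu$ by $\max(\theta_l\mu,\mu_{\min})$.
\end{enumerate}
In any stage the observer integrates a bounded number of free
trajectories, together with the virtual displacements about $\hat x$, and
stores a bounded number of cuts and flags. It is therefore causal and
finite-dimensional.

\medskip\noindent{\bf Proof of Theorem \ref{th:main}.}
Let $e,\mu$ be the values at the start of a cycle and $e^+,\mu^+$ those at
its end, and define
\[
\Psi=\mu\,\max(1,e/\mu)^{1+p}\ \ge\ \max(\mu,e).
\]
A search always returns a point within $\rho$ of its initial estimate,
and $\nu\le\mu$. So the error throughout a cycle is at most a constant
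times $\max(\mu,e)$, and it suffices to bound $\Psi$.

Suppose there is no alarm. By Lemma \ref{lem:test}, $e\le64G_0^2\mu$, so
the error at the start of the search is at most $M\mu=\rho$. Also
$\nu\le s_l\rho=\varepsilon$. By Lemmas \ref{lem:G}(a), \ref{lem:coarse}
and \ref{lem:fine} and by (\ref{eq:T}), with $G=G(T_l)$,
\[
e^+\le G\,(17nT_lG^2\varepsilon+\nu)\le\theta_l\mu\le\mu^+,\qquad
\Psi^+=\max(\theta_l\mu,\mu_{\min}).
\]
In particular, once $e\le\mu$ at the start of a cycle, this remains true
at all later starts and there are no further alarms.

Suppose there is an alarm. Then $e>\mu\ge\nu$, so $e^+\le2G_0e$. If
$e^+>\mu^+$, then (\ref{eq:Lambda}) gives $\Psi^+\le2^{-\alpha T_0}\Psi$.
If $e^+\le\mu^+$, then $\Psi^+\le\Lambda\Psi$ and this alarm is the last.

If a search ends with $\mu^+=\mu_{\min}$, then $\Psi=\mu_{\min}$ from then
on. Before that, each cycle multiplies $\Psi$ by at most $2^{-\alpha}$ per
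sample, except possibly the last alarm cycle and the coarse cycles. Each
coarse cycle halves $\mu$ and does not increase $\Psi$, and $\mu$ never
increases after the first search. So there are at most
$1+2\log_2(1/s_2)$ such coarse cycles. Hence, whenever a cycle starts at
$t_i$,
\begin{equation}\label{eq:Psi}
\Psi(t_i)\le\max\big(C\,2^{-\alpha i}\,\Psi(t_0),\ \mu_{\min}\big).
\end{equation}
Since $\Psi(t_0)\le\mu_{\min}+(\mu_0+e_0)(1+e_0/\mu_0)^p$ and cycles have
bounded length, (\ref{eq:main}) follows. \hfill$\Box$

\section{Extensions of the Basic Algorithm}\label{sec:ext}

Section \ref{sec:rate} shows that the rate in Theorem \ref{th:main} cannot
be raised, Section \ref{sec:full} examines assumption (H2), and Section
\ref{sec:wrong} treats comparator failures.

\subsection{The Limiting Rate}\label{sec:rate}

The converse is the counting argument of estimation entropy
\cite{lm,kawan}, applied to a flow which preserves volume.

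\begin{theorem}\label{th:lower}
Let $\nu=0$. Fix the inputs and any deterministic causal observer with a
fixed initial state.
\begin{itemize}
\item[(a)] If the observer receives one bit per sample, produced in any
way, then for almost every $x(t_0)\in X$,
\[
|\hat x(t_i)-x(t_i)|\ge i^{-2/n}\,2^{-i/n}\qquad\text{for all large }i .
\]
\item[(b)] For all $1\le q\le N$ there are sensors, satisfying (H1) and
(H2) along every motion, for which every such observer making one
comparison per sample obeys this lower bound with $2^{-\alpha_*i}$ in
place of $2^{-i/n}$.
\end{itemize}
\end{theorem}
\begin{proof}
By formula (\ref{eq:flow}) of the Appendix, the free flow preserves the
product of Haar measure and Lebesgue measure on $X$. Indeed $b$ is fixed,
$A$ undergoes a right translation depending on $b$, and $(v,r)$ undergoes
a shear and a translation depending on $(A,b)$. A ball of radius
$\varepsilon\le1$ meets $X$ in measure at most $C\varepsilon^n$.

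In (a), $\hat x(t_i)$ takes at most $2^{i+1}$ values. The initial states
which violate the bound at time $t_i$ thus have measure at most
$2Ci^{-2}$, and the Borel--Cantelli lemma applies.

For (b), let the sensors be the coordinates of $x$ when $i$ lies in one of
$N-q+1$ fixed residue classes modulo $N$, and zero otherwise. Any $q$ out
of $N$ consecutive samples include a full state measurement, so (H2)
holds. The answers at the other instants are determined by earlier
answers. Hence $\hat x(t_i)$ takes at most $2^{n\alpha_*i+N}$ values, and
the same argument applies.
\end{proof}

\noindent{\bf Remark}\ \ Feedback in the comparisons cannot be dispensed
with. Suppose the sensors are affine, and all selections and thresholds
are fixed in advance. Move the initial position along a segment of unit
length. Each answer changes at most once, so the answers up to $t_i$ are
constant on an interval of length at least $1/(i+2)$. Since the flow
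preserves position offsets, the worst error at $t_i$ is at least of order
$1/i$.

\subsection{Comparison with Full Discrete Measurement}\label{sec:full}

A robust observer which sees all the real readings already requires (H2).
The argument is the usual one for the necessity of detectability
\cite{sw}, combined with the polynomial bound on the inverse flow.

\begin{proposition}\label{pr:nec}
Consider a free motion $x(t)$ and an observer which uses all the $y_{kj}$.
Suppose it can be started at any $t_i$ from any estimate $x'\in X$ so that
\begin{itemize}
\item[(i)] when given the outputs of the free motion from $x'$, it
reproduces that motion;
\item[(ii)] for fixed $C$ and $\zeta\in(0,1)$, all measurement errors and
all $k\ge i$,
\[
|\hat x(t_k)-x_k|\le C\zeta^{k-i}|x'-x_i|+C\max_{i\le l\le k,\;j}|d_{lj}| .
\]
\end{itemize}
Then (H2) holds along $x(t)$, with $q=N$ for some $N$.
\end{proposition}
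\begin{proof}
Take $d_{lj}=h_{lj}(\Phi_{li}x')-h_{lj}(x_l)$. By (i),
$\hat x(t_k)=\Phi_{ki}x'$. Let $k=i+N-1$. The polynomial Lipschitz bound
$G(N)$ on the inverse flow does not use (H2), and with (ii) it gives
\[
|x'-x_i|\le CG(N)\Big(\zeta^{N-1}|x'-x_i|+\max_{i\le l\le k,\;j}|d_{lj}|\Big).
\]
Choose $N$ with $CG(N)\zeta^{N-1}\le1/2$.
\end{proof}

Thus, for sensors satisfying (H1), whenever full measurements admit an
observer with properties (i) and (ii), one comparison per sample admits an
observer satisfying (\ref{eq:main}).

\subsection{Wrong Answers}\label{sec:wrong}

Theorem \ref{th:main} covers answers altered by bounded noise. The same
observer also survives answers which are simply false.

\begin{proposition}
In the setting of Theorem \ref{th:main}, let $\nu=0$, and suppose that
$m_i$ of the answers up to $t_i$ are inverted, at arbitrary unknown
instants. Then (\ref{eq:main}) holds with $C$ replaced by $C_1^{1+m_i}$,
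for a constant $C_1>1$. In particular, convergence remains exponential if
$\limsup m_i/i<\alpha/\log_2C_1$.
\end{proposition}
\begin{proof}
Whatever the answers, a cycle multiplies $\mu$ by a factor between
$\min(\theta_1,\theta_2)$ and $\Lambda$, and keeps the error below a
constant times $\max(\mu,e)$. So it multiplies $\Psi$ by at most a
constant. Up to $t_i$, at most $m_i$ cycles contain a wrong answer, and
each has bounded length. The other completed cycles form at most $m_i+1$
runs, to each of which (\ref{eq:Psi}) applies with $\mu_{\min}=0$.
\end{proof}

\section{Examples}\label{sec:ex}

Call four known moving points $c_1,\dots,c_4$ \emph{uniformly
non-coplanar} if the matrix with rows $c_{m+1}-c_m$, $m=1,2,3$, and its
inverse are uniformly bounded. We consider two sets of sensors.

The \emph{pose sensors} are the entries of $A$, together with either the
coordinates of $r$ or the three differences $|r-c_m|^2-|r-c_{m+1}|^2$ for
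uniformly non-coplanar points. All are functions of the measurements used
in \cite{zs}.

The \emph{distance sensors} are the twelve distances $|r+Ao_l-c_m|$ from
three non-collinear antennas, at known body-fixed offsets $o_1,o_2,o_3$,
to uniformly non-coplanar points. For these we assume $|r-c_1|\le R$ at
the sampling instants, with $R$ known, and let $\nu$ bound the error on
the squared distance. Each sample tells only whether one antenna is within
a chosen distance of one reference point.

\begin{corollary}
Under (\ref{eq:standing}), the conclusion of Theorem \ref{th:main} holds
in the following cases.
\begin{itemize}
\item[(a)] Pose sensors or distance sensors, no biases, and any
$\alpha<1/9$. No excitation is needed.
\item[(b)] Pose sensors or distance sensors, unknown biases in a ball $B$,
and any $\alpha<(N-2)/(15N)$. Here $N\ge3$ must satisfy
$\Omega(N-1)\Delta_+<1$, where $\Omega$ is a known bound on
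$|\omega(t)-b_\omega|$ over all $t$ and $b\in B$. No excitation is needed.
\item[(c)] The coordinates of $r$ alone, no biases, and any
$\alpha<1/(9N)$, under the following excitation condition. Let
$\dot Q=Q[\omega]_\times$, $Q(t_0)=I$, $\ddot W=Q\gamma$, and let $u_k$ be
the second divided difference of $W$ at $t_k,t_{k+1},t_{k+2}$. Every $N-2$
consecutive $u_k$ must include two with $|u_k\times u_l|\ge c_0$, for a
known $c_0>0$.
\end{itemize}
\end{corollary}

By Theorem \ref{th:lower}(a), the limit $1/9$ for pose sensors is optimal
for every input. With biases, $\Omega=1$ rad/s and sampling at $100$ Hz
allow $N=100$. The limit in (b) is then $98\%$ of the upper bound $1/15$.

\medskip
\begin{proof}
The pose sensors are affine, so they satisfy (H1), and $(A,r)$ is a
uniformly Lipschitz function of their values.

For the distance sensors, choose a smooth map
$\chi:\mathbb R^3\to\mathbb R^3$ with compact support which is the
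identity on the ball of radius $R$. Use the functions
\[
h_{lm}=|\chi(r-c_1)+Ao_l+c_1-c_m|^2,\qquad
h_0=r-c_1-\chi(r-c_1),
\]
which satisfy (H1). On the actual motion $h_{lm}$ is a squared distance.
The three components of $h_0$ vanish there, so the observer can answer
comparisons on them itself. On all of $X$, differences in $m$ determine
the vectors $\chi(r-c_1)+Ao_l$. These determine $A(o_2-o_1)$,
$A(o_3-o_1)$ and their cross product, hence $A$, then $\chi(r-c_1)$, and
with $h_0$ also $r$. Each step is uniformly Lipschitz.

For (a) and (b) it thus suffices to bound the difference $\delta x$ of two
free trajectories, at one instant of a window of $N$ samples, by a
constant times the largest difference $E$ of $(A,r)$ at $q$ of its
samples. The inverse flow carries the bound to the start of the window.
The implied constants below may depend on $N$.

(a) For samples $k<l$, formula (\ref{eq:flow}) gives
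\[
\delta r_l=\delta r_k+(t_l-t_k)\,\delta v_k+O(|\delta A_k|).
\]
Since $t_l-t_k\ge\Delta_-$, we get $\delta v_k=O(E)$. So (H2) holds with
$q=2$ and every $N\ge2$, and $\alpha_*=(N-1)/(9N)$ tends to $1/9$.

(b) Take samples $k<l<m$. Let $Q(t)=A(t_k)^TA(t)$, and define $Q'$ likewise
for the second trajectory. Both are within $\Omega(t-t_k)$ of $I$ in
operator norm, and
\[
\frac d{dt}(Q'Q^T)=-Q'[\delta b_\omega]_\times Q^T .
\]
Integrating over the time $\Delta=t_l-t_k$ gives
\[
2E\ge|Q'(t_l)-Q(t_l)|\ge\sqrt2\,\Delta\,(1-\Omega\Delta)\,|\delta b_\omega| .
\]
So $\delta b_\omega=O(E)$, and $\delta A(t)=O(E)$ on $[t_k,t_m]$. It follows
that $\delta\ddot r=-A\,\delta b_\gamma+O(E)$ there. Twice the second
divided difference of $\delta r$ at $t_k,t_l,t_m$ is $O(E)$, and is the
average of $\delta\ddot r$ for a probability density on $[t_k,t_m]$. The
same average of $A(t)$ is within $\Omega(N-1)\Delta_+<1$ of $A(t_k)$ in
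operator norm, so it has a bounded inverse. Hence $\delta b_\gamma=O(E)$,
then $\delta\ddot r=O(E)$, and $\delta v_k=O(E)$ as in (a). This is (H2)
with $q=3$.

(c) Extend the two free trajectories back to $t_0$. The second divided
difference of $\delta r$ at $t_k,t_{k+1},t_{k+2}$ is $\delta A(t_0)u_k$,
and $|u_k|\le\Gamma/2$. The position differences in a window therefore
bound $\delta A(t_0)$ on $u_k$ and $u_l$, and also on $u_k\times u_l$,
since rotations preserve cross products. These three vectors are uniformly
independent, so the position differences bound
$|\delta A(t_0)|=|\delta A(t)|$. The velocity is treated as in (a), and
(H2) holds with $q=N$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Under (\ref{eq:standing}), (H1) and (H2), one well-chosen comparison per
sample is enough for global exponential navigation. The reason is that
comparisons remove uncertainty geometrically, while the strapdown dynamics
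restores it only polynomially.

The price is computation. Although the observer has a fixed finite
dimension, our proof gives long stages and very large candidate lists, and
the design of \cite{zs} is far cheaper when real-valued measurements are
available. We have not shown that an inexpensive recursion can approach
the limiting rate, nor decided whether the rate $\alpha_*$ itself can be
attained.

\section*{Appendix}

We prove Lemma \ref{lem:G}. Here ``polynomially bounded'' means bounded by
a polynomial in $T$ which depends only on $B,\Gamma,\Delta_+,L$, and in
part (b) also on $\kappa$. We take for $G$ a polynomial which dominates
all the bounds obtained.

With $\Delta=t-t_i\le T\Delta_+$, the free flow from $t_i$ to $t$ is
\begin{equation}\label{eq:flow}
\Phi(A,v,r,b)=\big(AQ,\ \ v+g\Delta+AV,\ \
r+v\Delta+\tfrac12g\Delta^2+AW,\ \ b\big),
\end{equation}
where
\[
\dot Q=Q[\omega-b_\omega]_\times,\qquad\dot V=Q(\gamma-b_\gamma),\qquad
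\dot W=V,
\]
with $Q=I$ and $V=W=0$ at $t_i$. The matrix $Q$ is a rotation, and its
derivative with respect to $b_\omega$ in the direction $u$ is
\[
-\Big(\int_{t_i}^tQ(t')[u]_\times Q(t')^T\,dt'\Big)\,Q(t).
\]
This is $O(\Delta|u|)$, and differentiating again shows that the second
derivatives are $O(\Delta^2)$, whatever $\omega$ is. Hence $Q$, $V$, $W$
and their first two derivatives in $b$ are polynomially bounded. Formula
(\ref{eq:flow}) defines a bijection of the convex hull of $X$. Solving it
successively for $A$, $v$ and $r$ gives the inverse. Both maps have
polynomially bounded first and second derivatives.

(a) The Lipschitz bounds follow from this and (H1). If $A$ is the actual
attitude and $\bar A$ the free one with the same initial state, then
\[
\frac d{dt}(A\bar A^T)=A[d_\omega]_\times\bar A^T ,
\]
so $|A-\bar A|\le\sqrt2\,\nu\Delta$. The two accelerations differ by
$(A-\bar A)(\gamma-b_\gamma)+Ad_\gamma$. Two integrations bound the state
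difference by $\nu$ times a polynomial, and (H1) does the same for
$y_{kj}-f_{kj}(x)$.

(b) Let the block start at sample $l$. Assumption (H2) at $l$, applied to
the point $\Phi_{li}x'$, gives
\[
|\Phi_{li}x'-x_l|\le\kappa\max_{k\in S,\;j}
|f_{kj}(x')-h_{kj}(\Phi_{kl}x_l)| .
\]
By (a), replacing $x_l$ by $\Phi_{li}x$ changes each side by at most $\nu$
times a polynomial. Now use the Lipschitz bound for $\Phi_{li}^{-1}$.

(c) The map $z\mapsto\hat x\oplus z$ has first and second derivatives
bounded by absolute constants on $Z$. The chain rule and (H1) then bound
the gradient and Hessian of $F_{kj}$. By (\ref{eq:flow}) and the
compactness of $SO(3)\times B$, the difference
$\Phi_{ki}(\hat x\oplus z)-\Phi_{ki}\hat x$ equals
\[
\big(0,\ z_v,\ z_r+(t_k-t_i)z_v,\ 0\big)
\]
up to a term which is polynomially bounded, uniformly in $z$ and $\hat x$.
Define $\ell_{kj}\cdot z$ by applying to this vector the linear part of
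the affine term of $h_{kj}$. The other term of $h_{kj}$ contributes at
most $2L$ to $F_{kj}$. So both $\ell_{kj}$ and
$F_{kj}(z)-\ell_{kj}\cdot z$ are polynomially bounded. \hfill$\Box$

\end{document}
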